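# Generalization without Compression in a Convolutional Network: Sharp Limits of the PAC-Bayesian Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression gives some of the best available generalization guarantees for neural networks, and it has been proposed as the reason they generalize. We show that it is not necessary, even for a network that is trained by stochastic gradient descent (SGD) and covered by classical uniform convergence.

For each fixed $b>0$ we construct a family of synthetic binary classification tasks for a ReLU network with one convolutional filter of $d$ weights and global average pooling. SGD learns every task from $O(\log^6 d)$ examples, and the Rademacher margin bound certifies the result. Yet under any code fixed in advance, on all but a vanishing fraction of the tasks, every classifier that beats chance by a constant needs $(b-o(1))d$ bits, whatever its architecture. The constant $b$ is exact.

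Consequently, standard PAC-Bayes bounds with a fixed prior need $\Theta(d)$ examples to certify a constant advantage. If the prior may depend on the data distribution, but not on data seen by the learner, they need $\Theta(\sqrt{d/\log d})$ examples. We also determine the corresponding sample sizes for a variant with constant margin.

## 1 Introduction

Zhou et al. (2019) obtained the first non-vacuous generalization bound on ImageNet by pruning and quantizing a convolutional network and charging for its description length. They proposed compressibility as a signature of networks that perform well, and proved that overfitting limits it. They closed by asking where the limits of this connection lie.

Better compressors have since given better bounds (Lotfi et al., 2022; Qiu et al., 2026). One might therefore hope that a loose compression bound is always the fault of the compressor, and that a well-behaved network always has a short description, perhaps after distillation into another architecture.

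We show that this hope fails for a single ReLU filter followed by global average pooling. On an explicit family of distributions, indexed by a hidden direction in $\mathbb R^d$, the following hold together.

- **The network generalizes for a classical reason.** SGD from a random start learns from polylogarithmically many examples. A margin bound that is valid for every distribution certifies this.
- **No short model exists.** For a typical direction, $b$ bits per weight is a sharp threshold. Above it the trained network can be stored with vanishing error. Below it no classifier has a constant advantage over a coin flip. The constant $b$ can be as large as we please.
- **Knowing the distribution does not rescue PAC-Bayes.** For every learner, a prior tailored to the true distribution needs order $\sqrt{d/\log d}$ examples, and this order is attained.

The mechanism is weight sharing. An input with $p$ positions supplies $p$ measurements of the filter, so learning is fast. A PAC-Bayes bound still counts that input as one example. In our tasks the label is carried by a fine ripple along the hidden direction, which a coarsely described filter cannot see. The main work is to show that no other classifier sees it more cheaply.

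## 2 Generalization Bounds and Their Priors

Let $S=((X_i,y_i))_{i\le n}$ be an i.i.d. sample with labels in $\{\pm1\}$. Write $L(h)$ and $\hat L(h)$ for the true and empirical 0–1 risks of a classifier $h$. For a distribution $\rho$ on classifiers, $L(\rho)$ and $\hat L(\rho)$ are the averages over $h\sim\rho$. We fix the confidence parameter $\delta=0.05$.

**Theorem 2.1 (PAC-Bayes; Maurer, 2004).** Let $n\ge8$, and let the prior $\pi$ be independent of $S$. With probability at least $1-\delta$, every $\rho$ satisfies
$$\mathrm{kl}\big(\hat L(\rho),L(\rho)\big)\le \Delta:=\frac{\mathrm{KL}(\rho,\pi)+\log(2\sqrt n/\delta)}{n},$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws.

The *value* of the bound is the largest risk compatible with this inequality. When the inequality holds, Pinsker's inequality shows that the value is at most $L(\rho)+\sqrt{2\Delta}$. The value is always at least $1-e^{-\mathrm{KL}(\rho,\pi)/n}$. Hence
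$$\text{a value below }1/2\text{ requires }\mathrm{KL}(\rho,\pi)\le n. \tag{1}$$
Our negative results use only (1). They therefore also apply to Catoni's form of the bound, which Zhou et al. use.

**Theorem 2.2 (Margin bound; Koltchinskii and Panchenko, 2002; Mohri et al., 2018, Thm. 5.8).** Fix $\theta>0$ and real-valued functions $(f_w)$. Let $\hat R=\mathbb E_e\sup_w|\frac1n\sum_ie_if_w(X_i)|$, where the $e_i$ are independent uniform signs. With probability at least $1-\delta$, every $w$ satisfies
$$L(\operatorname{sign}f_w)\le\frac{\#\{i:y_if_w(X_i)\le\theta\}}n+\frac{2\hat R}\theta+3\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{2}$$

We will consider a family of distributions $\mathcal D_u$, with risks $L_u$.

- A *code* assigns distinct binary strings to countably many classifiers. Codes and *fixed priors* may depend on the family, but not on $u$ or $S$.
- An *oracle prior* $\pi_u$ may also depend on $u$.
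- A *learner* maps $S$ to a posterior $\rho_S$. It knows the family but not $u$, and its running time is unrestricted.

Classifiers range over any standard Borel family with jointly measurable evaluation. Learners and oracle priors are Markov kernels. A random seed that is independent of $(u,S)$ may be shared by all of these objects, since we can condition on it.

Logarithms are natural unless marked otherwise. The positive constants $c,C$ may change from line to line, and depend only on quantities declared fixed.

## 3 Relationship to Previous Work

**Generalization.** Lower bounds for fixed priors correspond to lower bounds on one-way communication. Feldman and Xiao (2014) used this correspondence to show that classes such as thresholds on $d$-bit inputs need $\Omega(d)$ bits.

For oracle priors, Livni and Moran (2020), following Bassily et al. (2018), showed that thresholds defeat PAC-Bayes. Their example has no margin, and their sample lower bound is an iterated logarithm. Livni (2023) and Attias et al. (2024) prove information lower bounds in convex optimization, where the output must be a parameter vector. Bounds for estimation problems such as PCA appear in arXiv:2612.46744.

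The closest results are the memorization bounds of Brown et al. (2021) and Feldman, Kornowski and Lyu (2025). The latter show that accurate classifiers of Gaussian clusters retain $\tilde\Theta(d/n)$ bits about the sample in expectation, although one example suffices to learn. That task has models of $\tilde O(\sqrt d)$ bits, and its linear margin bound also needs order $\sqrt d$ examples. It therefore does not separate compression from uniform convergence.

Translated into the sample size needed for a non-vacuous bound, the comparison is as follows.

| Task | Uniform convergence | Oracle prior | Fixed prior |
|---|---|---|---|
| Thresholds on $d$ bits | $O(1)$ | $\Omega(\log^*d)$ | $\Theta(d)$ |
| Gaussian clusters in $\mathbb R^d$ | $\Theta(\sqrt d)$ (linear margin bound) | $\tilde\Theta(\sqrt d)$ | $\tilde\Theta(\sqrt d)$ |
| Network with $d$ weights (Theorem 4.1) | $O(\log^6d)$ | $\Theta(\sqrt{d/\log d})$ | $\Theta(d)$ |

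Nagarajan and Kolter (2019) give examples in which uniform convergence itself fails. In ours it succeeds.

**Techniques.** Our patches resemble the hidden-direction distributions of Diakonikolas et al. (2017) and Bruna et al. (2021). Dudeja and Hsu (2024) prove communication bounds for estimating such directions. Mixing in easy examples to guide gradient descent appears in Daniely and Malach (2020). Our SGD analysis tracks a single overlap, as in Ben Arous et al. (2021).

Hypercontractivity is an established tool for one-way communication (Gavinsky et al., 2007; Klartag and Regev, 2011; Verbin and Yu, 2011), and Proposition 6.1(ii) is in that tradition. Proposition 6.4 is a high-probability counterpart of the data-processing argument of Feldman, Kornowski and Lyu. We derive it from an inequality of Bobkov, Gentil and Ledoux (2001).

## 4 Main Result

**The network.** An input $X=(x_1,\dots,x_p)$ consists of $p$ patches in $\mathbb R^d$. For a unit vector $w$, let
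$$f_w(X)=\frac1p\sum_{j=1}^p\max\{\langle w,x_j\rangle,0\}-\frac1{\sqrt{2\pi}},\qquad h_w=\operatorname{sign}f_w .$$
This is a convolution over disjoint patches, or a pointwise convolution over $d$ channels, followed by a ReLU and average pooling.

**The tasks.** For $\xi\ge1$ put
$$\psi_\xi(z)=\tfrac14\big(e^{-\xi^2/2}-\cos\xi z\big).$$
This function is even, bounded by $1/2$ in absolute value, and $(\xi/4)$-Lipschitz. It has mean zero under the standard Gaussian.

Given $\omega\ge1$ and a unit vector $u$, draw $(X,y)\sim\mathcal D_u$ as follows.

1. Draw $y$ uniformly from $\{\pm1\}$.
2. Independently draw an unobserved frequency $\xi$, equal to $1$ with probability $\omega^{-2}$ and to $\omega$ otherwise.
3. Draw the patches independently with density $1+y\psi_\xi(\langle u,x\rangle)$ with respect to $\mathcal N(0,I_d)$.

Note that $\mathcal D_u=\mathcal D_{-u}$. We write $\sigma$ for the uniform probability measure on the unit sphere.

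**Training.** We run one pass of spherical SGD on the hinge loss $\max\{1-yf_w(X),0\}$, starting from $w\sim\sigma$. Each step subtracts the tangential part of the minibatch gradient, with step size 1, and renormalizes. We take $T=\lceil C_0\omega^4\rceil$ steps with fresh batches of size $k=\lceil C_0\omega^8\rceil$, where $C_0$ is a large universal constant. Call the output $\hat w$.

**Theorem 4.1.** Fix $b>0$ and $\gamma,\varepsilon\in(0,1/4)$. Let $p=d$ and $\omega^2=4^b\log d$. The following hold as $d\to\infty$.

**(a) Learning.** For every $u$ and every $n\ge kT=O(\log^6d)$, with probability $1-o(1)$,
$$L_u(h_{\hat w})\le\exp(-cd/\log^2d),$$
and the right side of (2) at $\hat w$, with $\theta=c/\omega^2$, is $o(1)$.

**(b) Compression.** For every code, and all $u$ outside a set of $\sigma$-measure $o(1)$, every $h$ with $L_u(h)\le\frac12-\gamma$ has length at least $(b-o(1))d$ bits.

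For every fixed prior $\pi$, and all $u$ outside a set of measure $o(1)$, every $\rho$ satisfies
$$\mathrm{KL}(\rho,\pi)\ge\big(1-2L_u(\rho)-o(1)\big)\,bd\log2 .$$

Conversely, for each fixed $b'>b$ there is a codebook of at most $2^{b'd}$ unit vectors with the following property. For every $u$, rounding $\hat w$ to the nearest codeword gives risk $o(1)$ with probability $1-o(1)$.

**(c) Oracle priors.** For every $n\ge1$, every learner and every oracle prior,
$$\mathbb P_{u\sim\sigma,\,S\sim\mathcal D_u^n}\Big(L_u(\rho_S)\le\tfrac12-\gamma\ \text{ and }\ \mathrm{KL}(\rho_S,\pi_u)\le\frac{cd}{n\log d}\Big)\le C\exp\Big(-\frac{cd}{n\log d}\Big).$$

Conversely, for $n\ge C\log d$, some learner and oracle prior achieve $L_u(\rho_S)\le\varepsilon$ and $\mathrm{KL}(\rho_S,\pi_u)\le Cd/(n\log d)$ with probability at least $1-\varepsilon$, for every $u$.

The $o(1)$ terms do not depend on the code or the prior. We prove the lower bounds in Section 6 and defer the rest to the appendices.

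**Corollary 4.2.** In the setting of Theorem 4.1, let $u\sim\sigma$. For every learner, the probability that the PAC-Bayes bound holds and has value at most $\frac12-\gamma$ tends to zero if

- the prior is fixed and $n\le cd$, or
- the prior is an oracle prior and $n\le c\sqrt{d/\log d}$.

With $n\ge Cd$ and $n\ge C\sqrt{d/\log d}$ respectively, a value of at most $\varepsilon$ is attainable with probability at least $0.9$.

*Proof.* Combine the lower bounds with (1). Combine the upper bounds with the estimate $L(\rho)+\sqrt{2\Delta}$ on the value. ∎

**Remark 4.3.** The trade-off between KL and risk in (b) is exact. To attain it, mix the rounded network with a constant classifier, and give the latter half the prior mass. In particular, credit for weight noise, symmetry or other structure left after compression cannot improve the leading term.

## 5 The Effect of Weight Sharing

In Theorem 4.1 the margin is of order $1/\log d$. A polynomial separation remains at constant margin, and there we can determine the dependence on the number of positions.

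**Theorem 5.1.** Let $\omega=1$, $u\sim\sigma$ and $C\le p\le cd$, for suitable universal constants. The least sample size at which some learner meets each goal below with probability at least $0.9$ is as follows.

| Goal | Sample size |
|---|---|
| Risk at most $0.1$ | $\Theta(d/p)$ |
| PAC-Bayes value at most $0.1$, best oracle prior | $\Theta(d/p^{3/4})$ |
| PAC-Bayes value at most $0.1$, best fixed prior | $\Theta(d/p^{1/2})$ |

With $O(d/p)$ examples, the margin bound (2) with a constant $\theta$ also attains a value of at most $0.1$ with probability at least $0.9$.

Thus sharing a filter across $p$ positions saves a factor $p$ in data, but only a factor $\sqrt p$ in bits. The proof is in Appendix D. It shows that pruning followed by quantization is optimal for these tasks up to a constant factor.

## 6 Limits on Compressibility

### 6.1 A classifier solves very few tasks

For a classifier $h$, let
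$$G_h(\gamma)=\{u:L_u(h)\le\tfrac12-\gamma\}.$$
This set is symmetric under $u\mapsto-u$. The lower bounds rest on its being small for every $h$.

**Proposition 6.1.**

(i) In the setting of Theorem 4.1, fix $b'\in(0,b)$ and $\gamma>0$. For all large $d$ and every $h$, we have $\sigma(G_h(\gamma))\le2^{-b'd}$.

(ii) If $\omega=1$ and $p\le cd$, then $\sigma(G_h(1/5))\le\exp(-cd/\sqrt p)$ for every $h$.

For standard Gaussians $z,z'$ with correlation $t$, the product formula for cosines gives
$$\chi_{\xi,\xi'}(t):=\mathbb E\,\psi_\xi(z)\psi_{\xi'}(z')=\tfrac1{16}e^{-(\xi^2+\xi'^2)/2}\big(\cosh(\xi\xi't)-1\big). \tag{3}$$
Write $\chi=\chi_{\omega,\omega}$. Let $L_u'$ be the risk conditional on $\xi=\omega$. Then $L_u\ge L_u'-\omega^{-2}$, and $L_u=L_u'$ when $\omega=1$.

**Lemma 6.2.** Let $u,u'$ be independent with any common law $\nu$ on the sphere, and let $t=\langle u,u'\rangle$. For every $h$,
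$$\mathbb E\,L'_u(h)\ge\tfrac12-\tfrac12\sqrt{\mathbb E\,e^{p\chi(t)}-1}.$$

*Proof.* Let $\ell_u^y(X)=\prod_j(1+y\psi_\omega(\langle u,x_j\rangle))$. Let $\mathbb E_0$ denote expectation over standard Gaussian patches. Then
$$1-2L_u'(h)=\tfrac12\sum_{y=\pm1}y\,\mathbb E_0\big[h\,(\ell_u^y-1)\big].$$
Average over $u$ and apply Cauchy–Schwarz. For either value of $y$,
$$\mathbb E_0\big(\mathbb E_u\ell_u^y-1\big)^2=\mathbb E\,(1+\chi(t))^p-1\le \mathbb E\,e^{p\chi(t)}-1 .\qquad∎$$

Suppose $\nu$ rarely has overlap $r$ with any fixed direction. Then two independent draws rarely have overlap $r$ with each other. The next lemma improves this threshold to $r^2$, which is what yields the exact constant.

**Lemma 6.3.** Fix $\beta>0$, $r\in(0,1)$ and $s>r^2$. There is an integer $M$, independent of $d$, with the following property. If $\nu\{u:\langle u,v\rangle\ge r\}\le e^{-\beta d}$ for every unit vector $v$, then
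$$q:=(\nu\otimes\nu)\{\langle u,u'\rangle\ge s\}\le3e^{-\beta d/M}.$$

*Proof.* Draw $u,u_1,\dots,u_M$ independently from $\nu$, and let $\bar u=\frac1M\sum_iu_i$. Jensen's inequality, applied to the conditional probability given $u$, gives the first step of
$$q^M\le\mathbb P(\langle u,u_i\rangle\ge s\text{ for all }i)\le\mathbb P(\langle u,\bar u\rangle\ge s)\le e^{-\beta d}+\mathbb P(\|\bar u\|>s/r).$$
The last step uses the hypothesis with $v=\bar u/\|\bar u\|$.

Choose $a\in(0,1)$ with $r+2a\le s/r$. Take an $a$-net of the sphere with at most $(3/a)^d$ points. If $\|\bar u\|>s/r$, some net point $v$ has $\langle\bar u,v\rangle\ge r+a$. Then at least $aM$ of the $u_i$ satisfy $\langle u_i,v\rangle\ge r$. Hence
$$\mathbb P(\|\bar u\|>s/r)\le(3/a)^d\,2^Me^{-\beta aMd}\le2^Me^{-\beta d},$$
once $\beta aM\ge\beta+\log(3/a)$. Therefore $q^M\le(2^M+1)e^{-\beta d}$. ∎

*Proof of Proposition 6.1(i).* Suppose $\sigma(G_h(\gamma))>2^{-b'd}$. Let $\nu$ be $\sigma$ conditioned on this set. It is symmetric and has density at most $2^{b'd}$. Choose $r,s>0$ with
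$$1-4^{-b'}<r^2<s<1-4^{-b}.$$

We use the standard cap estimate $\sigma\{\langle u,v\rangle\ge r\}\le(1-r^2)^{(d-1)/2}$. Since $2^{b'}\sqrt{1-r^2}<1$, Lemma 6.3 applies for large $d$. It gives $\mathbb P(|t|\ge s)\le6e^{-cd}$.

For a small enough fixed $a>0$, the cap estimate also gives
$$\mathbb P(|t|>1-a)\le2\cdot2^{b'd}(2a)^{(d-1)/2}\le e^{-2d}.$$

By (3), $p\chi(t)\le d^{\,1-4^b(1-|t|)}$. Splitting the range of $|t|$ at $s$ and $1-a$, we obtain
$$\mathbb E\,e^{p\chi(t)}\le\exp\big(d^{\,1-4^b(1-s)}\big)+6\exp\big(d^{\,1-a}-cd\big)+e^{-d}=1+o(1),$$
because $4^b(1-s)>1$. This estimate is uniform in $h$. Lemma 6.2 now gives $\mathbb E_\nu L_u(h)\ge\frac12-o(1)$, contradicting the definition of $\nu$. ∎

*Proof of Proposition 6.1(ii).* Let $\nu$ be symmetric with density $F\le e^B$ with respect to $\sigma$. Extend $F$ to $\mathbb R^d\setminus\{0\}$ by scale invariance.

Let $g,g'$ be independent standard Gaussian vectors, and let $0<\lambda\le1/2$. Tilting their law by $e^{\lambda\langle g,g'\rangle}$ gives a scalar multiple of a pair $(Z,Z')$ of $\lambda$-correlated standard Gaussian vectors. The normalizing constant is $(1-\lambda^2)^{-d/2}$. By scale invariance and Gaussian hypercontractivity,
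$$\mathbb E\,F(g)F(g')e^{\lambda\langle g,g'\rangle}=(1-\lambda^2)^{-d/2}\,\mathbb E\,F(Z)F(Z')\le e^{\lambda^2d}\|F\|_{1+\lambda}^2\le e^{\lambda^2d+2\lambda B}.$$

Jensen's inequality over the radii $\|g\|,\|g'\|$ bounds the left side below by $\mathbb E\,e^{\lambda d't}$. Here $d'=(\mathbb E\|g\|)^2\ge d/2$. Markov's inequality with $\lambda=x/4$, together with symmetry, gives
$$\mathbb P(|t|\ge4B/d+x)\le2e^{-dx^2/16}\qquad(0<x\le1).$$

Put $V=(|t|-4B/d)_+$. For $\omega=1$ we have $\chi(t)\le t^2\le32B^2/d^2+2V^2$. Integrating the tail of $V$ gives, for $p\le d/64$,
$$\mathbb E\,e^{p\chi(t)}\le e^{32pB^2/d^2}\,(1+128p/d). \tag{4}$$

Take $B=cd/\sqrt p$ and $p\le cd$, with $c$ so small that the right side is below $1.16$. If $\sigma(G_h(1/5))>e^{-B}$, conditioning $\sigma$ on this set contradicts Lemma 6.2. ∎

### 6.2 Codes and fixed priors

Suppose $\sigma(G_h(\gamma))\le e^{-B}$ for all $h$. Let $A_u=\{h:u\in G_h(\gamma)\}$, and let $a\in[e^{-B},1]$. By Fubini and Markov, $\pi(A_u)\le e^{-B}/a$ outside a set of $u$ of measure at most $a$.

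Every $\rho$ satisfies $L_u(\rho)\ge(1-\rho(A_u))(\frac12-\gamma)$. Data processing gives $\mathrm{KL}(\rho,\pi)\ge\rho(A_u)\log(1/\pi(A_u))-\log2$. So, outside the exceptional set,
$$\mathrm{KL}(\rho,\pi)\ge\Big(1-\frac{2L_u(\rho)}{1-2\gamma}\Big)\Big(B-\log\frac1a\Big)-\log2. \tag{5}$$

*Proof of the lower bounds in Theorem 4.1(b).* By Proposition 6.1(i), there are sequences $\gamma_d\to0$ and $b_d\to b$ with $\sigma(G_h(\gamma_d))\le2^{-b_dd}$ for all $h$. For priors, apply (5) with $a=1/d$.

A code gives length at most $b_dd-\log_2d$ to at most $2\cdot2^{b_dd}/d$ classifiers. Their sets $G_h(\gamma_d)$ have total measure at most $2/d$. ∎

### 6.3 Priors that know the distribution

An oracle prior can put all its mass on $h_u$, so counting is no longer enough. The obstacle is now that the learner cannot tell nearby directions apart. A classifier that it outputs with stable probability at $u$ must also be output near $u$. On the sphere, a small set has a much larger neighborhood, so most of the output mass cannot be stable.

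We use this fact in the following form (Bobkov, Gentil and Ledoux, 2001; see also Bakry, Gentil and Ledoux, 2014, Ch. 9). It is the hypercontractivity of infimum convolution, applied with the logarithmic Sobolev constant $d-2$ given by the curvature of the sphere. For $\Lambda>0$ and a positive continuous function $q$,
$$\tilde q(u):=\inf_ve^{\Lambda\operatorname{dist}(u,v)^2}q(v)\quad\text{satisfies}\quad\|\tilde q\|_{L^{1+(d-2)/(2\Lambda)}(\sigma)}\le\|q\|_{L^1(\sigma)}, \tag{6}$$
where $\operatorname{dist}$ is geodesic distance.

**Proposition 6.4.** Let $d\ge3$, and suppose $\sigma(G_h(\gamma))\le e^{-B}$ for every $h$. Put
$$\eta=\frac{d-2}{d-2+np\omega^2/4}.$$
For every learner, every oracle prior and every $K\ge0$, with $u\sim\sigma$,
$$\mathbb P\big(L_u(\rho_S)\le\tfrac12-2\gamma,\ \mathrm{KL}(\rho_S,\pi_u)\le K\big)\le\frac1\gamma\exp\Big(\frac{K+1}{2\gamma}-\frac{\eta B}2\Big).$$

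*Proof.* **Nearby tasks.** Let $P_u=\mathcal D_u^n$. Given $(y,\xi)$, the $\chi^2$-divergence between the laws of one patch under $u$ and $v$ is
$$\mathbb E_0\frac{(\psi_\xi(\langle u,x\rangle)-\psi_\xi(\langle v,x\rangle))^2}{1+y\psi_\xi(\langle v,x\rangle)}\le\frac{\omega^2\|u-v\|^2}8.$$
Hiding the frequencies can only reduce the divergence. Therefore
$$\mathbb E_{P_v}\Big(\frac{dP_u}{dP_v}\Big)^2\le e^{\Lambda\operatorname{dist}(u,v)^2},\qquad\Lambda=\frac{np\omega^2}8. \tag{7}$$

**Densities.** Let $P_0$ be the law of a sample with standard Gaussian patches and independent uniform labels. The ratio $dP_u/dP_0$ is continuous in $u$ and bounded away from $0$ and $\infty$.

Put $\bar\rho=\mathbb E_{P_0}\rho_S$. Let $r_S(h)$ and $\pi_u(h)$ be jointly measurable densities of the parts of $\rho_S$ and $\pi_u$ that are absolutely continuous with respect to $\bar\rho$. For fixed $u$, the singular part of $\pi_u$ lives on a $\bar\rho$-null set, and this set is $\rho_S$-null for almost every $S$. So for almost every $S$ with $\rho_S\ll\pi_u$, we have $\rho_S=r_S\bar\rho$ and $d\rho_S/d\pi_u=r_S(h)/\pi_u(h)$.

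Define $q_h(v)=\mathbb E_{P_v}r_S(h)$, so that $\int q_h(v)\,d\bar\rho(h)\le1$. For almost every $h$, the function $q_h$ is either zero or positive and continuous. Cauchy–Schwarz and (7) give $(\mathbb E_{P_u}\sqrt{r_S(h)})^2\le e^{\Lambda\operatorname{dist}(u,v)^2}q_h(v)$ for every $v$. Thus
$$\mathbb E_{P_u}\sqrt{r_S(h)}\le\sqrt{\tilde q_h(u)}.$$
Hölder's inequality and (6) give
$$\int_{G_h(\gamma)}\tilde q_h\,d\sigma\le e^{-\eta B}\int q_h\,d\sigma.$$

**A single draw.** Draw $h\sim\rho_S$. Let $E$ be the event that $u\in G_h(\gamma)$, $\rho_S\ll\pi_u$ and $r_S(h)\le e^\kappa\pi_u(h)$. On this event $r_S(h)\le e^{\kappa/2}\sqrt{\pi_u(h)r_S(h)}$. Hence
$$
\begin{aligned}
\mathbb P(E)&\le e^{\kappa/2}\iint\mathbf 1\{u\in G_h(\gamma)\}\sqrt{\pi_u(h)\,\tilde q_h(u)}\;d\sigma\,d\bar\rho\\
&\le e^{\kappa/2}\Big(\iint\pi_u(h)\,d\sigma\,d\bar\rho\Big)^{1/2}\Big(e^{-\eta B}\iint q_h(u)\,d\sigma\,d\bar\rho\Big)^{1/2}\\
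&\le e^{(\kappa-\eta B)/2}.
\end{aligned}
$$

**From one draw to KL.** Take $\kappa=(K+1)/\gamma$. If $L_u(\rho_S)\le\frac12-2\gamma$, then $\rho_S(A_u)\ge2\gamma$. If $\mathrm{KL}(\rho_S,\pi_u)\le K$, the positive part of $\log(d\rho_S/d\pi_u)$ has $\rho_S$-mean at most $K+1$. It then exceeds $\kappa$ with probability at most $\gamma$. So whenever both conditions hold, $\mathbb P(E\mid u,S)\ge\gamma$. ∎

*Proof of the lower bound in Theorem 4.1(c).* Apply Propositions 6.1(i) and 6.4 with $\gamma/2$ in place of $\gamma$, with $B=\frac12bd\log2$, and with $K=\gamma\eta B/4$. The resulting probability is at most $Ce^{-\eta B/4}$, and $\eta B\ge cd/(n\log d)$. ∎

## 7 Discussion

Zhou et al. showed that overfitting forces long descriptions. Theorem 4.1 shows that long descriptions can also be forced when there is no overfitting. A vacuous compression bound therefore need not reflect a weak compressor, a poor prior or a failure of uniform convergence.

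The result has several limits.

- The tasks are synthetic, and their patches are conditionally independent. We prove nothing about the shortest description of an ImageNet classifier.
- The margin bound is a function of the sample, but we do not claim that it can be evaluated efficiently.
- The margin is large compared with the Rademacher complexity, but small compared with the norm $\sqrt d$ of a patch. There is thus no conflict with compression theorems based on norms or noise stability, such as that of Arora et al. (2018).
- Priors built from data that the learner also sees are not covered.

The last restriction is necessary. Give the decoder a random initialization and $kT$ independent unlabeled inputs. By Theorem 4.1(a), with high probability one of the $2^{kT}$ labelings of those inputs trains an accurate network. On these tasks, polylogarithmically many shared inputs reduce the shortest description from about $bd$ bits to $O(\log^6d)$ bits. It would be interesting to know how much of the slack in current bounds for convolutional networks has this origin.

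## Appendix A: Risk and Uniform Convergence of the Network

Conditional on the labels and frequencies, all patches are independent. Each has density at most $3/2$ with respect to the Gaussian. It is therefore subgaussian with a universal constant, and satisfies $\mathbb E\|x\|^2\le3d/2$.

### A.1 The mean response

For standard Gaussians with correlation $t$, let $m_\xi(t)=\mathbb E[\psi_\xi(z)\max\{z',0\}]$. Then
$$\mathbb E[yf_w(X)\mid y,\xi]=m_\xi(\langle w,u\rangle).$$
Apply the Gaussian identity $\frac d{dt}\mathbb E\,F(z)G(z')=\mathbb E\,F'(z)G'(z')$ twice. The second derivative of the ReLU is the point mass at zero, so
$$m_\xi(0)=m_\xi'(0)=0,\qquad m_\xi''(t)=\frac{\mathbb E[\psi_\xi''(z)\mid z'=0]}{\sqrt{2\pi}}=\frac{\xi^2e^{-\xi^2(1-t^2)/2}}{4\sqrt{2\pi}}.$$

Thus $m_\xi$ is even. Integrating, and using $1-t^2\ge1-t$, we get for $t\in[0,1]$
$$0\le m_\xi'(t)\le\frac1{2\sqrt{2\pi}}<\frac15,\qquad m_1'(t)\ge ct,\qquad m_1(t)\ge ct^2. \tag{8}$$
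For $t\ge\omega^{-2}$, restrict the integral $m_\omega(t)=\int_0^t(t-s)m_\omega''(s)\,ds$ to $s\ge t-\omega^{-2}$. This gives
$$m_\omega(t)\ge c\,\omega^{-2}e^{-\omega^2(1-t^2)/2}. \tag{9}$$

Put $\mu=\min\{m_1,m_\omega\}$ and $t=\langle w,u\rangle$. Subgaussian concentration over the $p$ patches gives
$$L_u(h_w)\le\mathbb P\big(yf_w(X)\le\mu(t)/2\big)\le e^{-cp\mu(t)^2}. \tag{10}$$

In the setting of Theorem 4.1, suppose $4^b(1-t^2)\le1-a$ for a fixed $a\in(0,1)$. Then (8) and (9) give $p\mu(t)^2\ge cd^a/\log^2d$. Hence
$$4^b(1-t^2)\le1-a\quad\Longrightarrow\quad L_u(h_w)=o(1). \tag{11}$$

### A.2 Fluctuations

**Lemma A.1.** Condition on all labels and frequencies. Let $\phi$ be $\Gamma$-Lipschitz, and fix $v\in\mathbb R^d$ and signs $e_i$. Define
$$Z(w)=\frac1{np}\sum_{i,j}e_i\big(\phi(\langle w,x_{ij}\rangle)-\phi(\langle v,x_{ij}\rangle)\big).$$
Then $\mathbb E\sup_{\|w-v\|\le R}|Z(w)-\mathbb EZ(w)|\le C\Gamma R\sqrt{d/(np)}$.

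*Proof.* Symmetrize over the $np$ independent patches with new signs $e_{ij}$. Each summand is a $\Gamma$-Lipschitz function of $\langle w-v,x_{ij}\rangle$ that vanishes at zero. The contraction inequality (Ledoux and Talagrand, 1991, Thm. 4.12) bounds the expectation by
$$\frac{4\Gamma R}{np}\,\mathbb E\Big\|\sum_{i,j}e_{ij}x_{ij}\Big\|\le 4\Gamma R\sqrt{\frac{3d}{2np}}.\qquad∎$$

**Lemma A.2.** Let $p\le d$ and $\theta\le1$. There is a random variable $W\ge0$, with $\mathbb EW\le C\theta^{-1}\sqrt{d/(np)}$, such that for every unit $w$ the right side of (2) is at most $\mathbb P(yf_w(X)\le2\theta)+W$.

*Proof.* Split $f_w(X_i)$ into its conditional mean $y_im_{\xi_i}(\langle w,u\rangle)$ and a centered part. By Lemma A.1 with $v=0$, the centered parts contribute at most $C\sqrt{d/(np)}$ to $\mathbb E\hat R$. Grouping the means by the two values of $\xi_i$ leaves two sums of random signs, each multiplied by a bounded function of $w$. These contribute at most $C/\sqrt n$. So $\mathbb E\hat R\le C\sqrt{d/(np)}$.

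Bound the indicator of $yf_w\le\theta$ by the $1/\theta$-Lipschitz ramp that equals 1 below $\theta$ and 0 above $2\theta$. By symmetrization and contraction, the largest deviation of its empirical mean from its true mean has expectation at most $C(\mathbb E\hat R/\theta+n^{-1/2})$. Let $W$ be this deviation plus the last two terms of (2). ∎

## Appendix B: Proof of Theorem 4.1(a)

We analyze SGD on the linear loss $-yf_w(X)$. By (8) and concentration, a fresh example has $|f_w(X)|\ge1$ with probability at most $2e^{-cd}$. So the trajectories for the linear and hinge losses coincide with probability $1-o(1)$.

Let $t=\langle w,u\rangle$. Replacing $u$ by $-u$ if necessary, the initial overlap is at least $t_*=(d\log d)^{-1/2}$ with probability $1-o(1)$.

**One step.** Condition on $w$ and on the labels and frequencies of the current batch. The tangential gradient of $m_\xi(\langle w,u\rangle)$ is $m_\xi'(t)(u-tw)$. Hence the update direction is
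$$A(u-tw)+\zeta,\qquad A=\frac1k\sum_im_{\xi_i}'(t),$$
where $\zeta\perp w$ is an average of $kd$ independent centered subgaussian vectors.

With probability $1-O(1/d)$, at least $k/(2\omega^2)$ examples in the batch have frequency 1, and
$$\|\zeta\|^2\le C/k,\qquad|\langle\zeta,u\rangle|\le C\sqrt{\frac{\log d}{kd}}.$$
These follow from the Chernoff bound and subgaussian concentration, using a net for the norm. We may assume they hold at all $T$ steps. By (8), for $t\ge0$ we then have $ct/\omega^2\le A\le1/5$.

Suppose $t\ge t_*$, and put $D=A(1-t^2)$. The new overlap is
$$t'=\frac{t+D+\langle\zeta,u\rangle}{\sqrt{1+\|A(u-tw)+\zeta\|^2}}.$$
The numerator is positive for large $d$. The reciprocal of the denominator is at least $1-AD-\|\zeta\|^2$. Since $(t+D)A\le6/25$ and $\|\zeta\|^2\le1/4$, we obtain
$$
\begin{aligned}
t'&\ge t+\frac D2-t\|\zeta\|^2-|\langle\zeta,u\rangle|\\
&\ge t\Big(1+\frac{c(1-t^2)}{\omega^2}-\frac Ck\Big)-C\sqrt{\frac{\log d}{kd}}.
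\end{aligned} \tag{12}
$$

**Iteration.** Recall that $\log d\le\omega^2$ and $k\ge C_0\omega^8$. There are three cases.

1. If $t_*\le t\le1/2$, the last term of (12) is at most $Ct/(\sqrt{C_0}\,\omega^2)$. For large $C_0$, this gives $t'\ge t(1+c/\omega^2)$.
2. If $t\ge1/2$ and $1-t^2\ge1/(2\omega^2)$, the last term is at most $t/k$ for large $d$. This gives $t'\ge t(1+c/\omega^4)$.
3. If $1-t^2<1/(2\omega^2)$, then $t'\ge t(1-C/k)$, so $1-t'^2\le\omega^{-2}$.

Thus the region $\{t>0:1-t^2\le\omega^{-2}\}$ is reached within $C(\omega^2\log d+\omega^4)\le T$ steps, and is never left.

In this region, (8) and (9) give $\mu(t)\ge4\theta$ for $\theta=c/\omega^2$. By (10), both the risk and $\mathbb P(yf_{\hat w}(X)\le2\theta)$ are at most $e^{-cd/\omega^4}$. In Lemma A.2 we have $\mathbb EW\le C\omega^2/\sqrt n=o(1)$. Markov's inequality completes the proof. ∎

## Appendix C: The Matching Upper Bounds in Theorem 4.1

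### C.1 The codebook in (b)

For fixed $\vartheta\in(0,\pi/2)$, the sphere can be covered by $(\sin\vartheta)^{-d}e^{o(d)}$ caps of angular radius $\vartheta$ (Wyner, 1967). Take $\sin\vartheta=2^{-b''}$ with $b<b''<b'$, and use the centers as the codebook.

By Appendix B, with probability $1-o(1)$ the rounded filter is within angle $\vartheta+o(1)$ of $\pm u$. Its overlap satisfies $4^b(1-t^2)\le4^{b-b''}+o(1)$, so (11) applies. ∎

### C.2 The oracle prior in (c)

Let $\tilde w$ maximize
$$\hat J(w)=\frac1{np}\sum_{i,j}y_i\psi_\omega(\langle w,x_{ij}\rangle)$$
over unit vectors.

**Lemma C.1.** In the setting of Theorem 4.1 with $d$ large, or of Theorem 5.1, fix $\varepsilon>0$. There is $K=K(\varepsilon)$ such that, if $np\ge K^2\omega^2d$, then with probability at least $1-\varepsilon$,
$$r:=\min_\pm\|\tilde w\pm u\|\le\frac K\omega\sqrt{\frac d{np}}\le\omega^{-2}.$$

*Proof.* At least half the examples have frequency $\omega$. This is certain when $\omega=1$, and has probability $1-o(1)$ in the other setting. Condition on such labels and frequencies.

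The conditional mean $J(w)$ of $\hat J(w)$ is an average of the functions $\chi_{\xi_i,\omega}(\langle w,u\rangle)$. Each increases with $|\langle w,u\rangle|$. By (3), $\chi'(t)\ge c\omega^2$ on $[1-1/(2\omega^2),1]$. So for $\langle w,u\rangle\ge0$,
$$J(u)-J(w)\ge c\min\{\omega^2\|w-u\|^2,1\}.$$

Since $\hat J$ is even, we may assume $\langle\tilde w,u\rangle\ge0$. Put $a=\sqrt{d/(np)}$. Because $\hat J(\tilde w)\ge\hat J(u)$, Lemma A.1 and Markov's inequality give
$$\mathbb P(R/2<r\le R)\le\frac{C\omega Ra}{\min\{\omega^2R^2,1\}}\le Ca\Big(\frac1{\omega R}+\omega R\Big).$$
Sum over $R=2^jKa/\omega\le4$ with $j\ge1$. The total is at most $C(1/K+\omega a)\le2C/K$. ∎

Now define $\rho_S$ as the law of $h_{v/\|v\|}$, where
$$v=\pm\tau\tilde w+g,\qquad g\sim\mathcal N(0,I_d/d),$$
and the sign is uniform. Define $\pi_u$ in the same way, with $u$ in place of $\tilde w$. Convexity of KL and data processing give, on the event of Lemma C.1,
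$$\mathrm{KL}(\rho_S,\pi_u)\le\frac{d\tau^2r^2}2\le\frac{C\tau^2d^2}{np\omega^2}. \tag{13}$$

In the setting of Theorem 4.1, take $\tau=2^b$. Since $r\to0$, the overlap $t$ of $v/\|v\|$ with $u$ satisfies $1-t^2\to1/(1+4^b)$ in probability over $g$. By (11), $L_u(\rho_S)=o(1)$. By (13), the divergence is at most $Cd/(n\log d)$. ∎

## Appendix D: Proof of Theorem 5.1

Here $\omega=1$, so (8) and (10) give
$$L_u(h_w)\le\exp\big(-cp\langle w,u\rangle^4\big). \tag{14}$$

**Learning.** For $n\ge Cd/p$, Lemma C.1 gives $|\langle\tilde w,u\rangle|\ge1/2$ with probability at least $0.99$. By (14), the risk is then at most $0.01$ when $p\ge C$. Lemma A.2 and (10), with a small constant $\theta$, give the claim about the margin bound.

For the lower bound, consider the sample together with one test example, averaged over $u\sim\sigma$. Compare this with the law in which all patches are standard Gaussian and independent of the labels. By the calculation in Lemma 6.2 and by (4) with $B=0$, the $\chi^2$-divergence is at most $128(n+1)p/d$, provided $(n+1)p\le d/64$.

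Under the second law every learner has error $1/2$. So for $n+1\le cd/p$, every learner has expected risk at least $0.4$. A learner that meets the goal has expected risk at most $0.2$.

**PAC-Bayes lower bounds.** Suppose the value is at most $0.1$ with probability at least $0.9$. By Theorem 2.1 and (1), with probability at least $0.85$ we have both $L_u(\rho_S)\le0.1$ and $\mathrm{KL}\le n$. Use Proposition 6.1(ii), with $\gamma=1/5$ and $B=cd/\sqrt p$.

For a fixed prior, (5) with $a=1/2$ gives $n\ge cd/\sqrt p$.

For an oracle prior, suppose $n\le d/p^{3/4}$. Then $\eta\ge cp^{-1/4}$, so $\eta B\ge cd/p^{3/4}$. Proposition 6.4 with $K=n$ forces $n\ge cd/p^{3/4}-C$. Since $d/p^{3/4}\ge d^{1/4}$ is large, the additive constant can be absorbed.

**Oracle upper bound.** Use the construction of Appendix C.2 with $\tau=C_1p^{-1/4}\le1$, where $C_1$ is a large constant. Since $\tau\ge C_1d^{-1/4}$, with probability at least $0.99$ over $g$ we have $|\langle g,u\rangle|\le\tau/4$ and $\|v\|\le3$. On the event of Lemma C.1, the overlap is then at least $\tau/12$ in absolute value.

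By (14), $L_u(\rho_S)\le0.02$. By (13), $\mathrm{KL}(\rho_S,\pi_u)\le Cd^2/(np^{3/2})$. This is an arbitrarily small multiple of $n$ once $n$ is a large multiple of $d/p^{3/4}$.

**Fixed upper bound.** Split the coordinates into $M=\lfloor c\sqrt p\rfloor$ blocks of size at most $\lceil d/M\rceil$. On the unit sphere of each block, take a 1-net with at most $3^{\lceil d/M\rceil}$ points. The union of these nets is a codebook of log-cardinality $O(d/\sqrt p)$.

Given $u$, keep its block of largest norm, normalize, and round to the net. The resulting filter has overlap at least $1/(2\sqrt M)$ with $u$. By (14), its risk is at most $0.01$ for small $c$.

Choose the codeword of least empirical risk, and use the uniform prior on the codebook. By Hoeffding's inequality, its empirical risk is at most $0.02$ with probability at least $0.9$. The PAC-Bayes value is then at most $0.02+\sqrt{\Delta/2}$, which is at most $0.1$ for $n\ge Cd/\sqrt p$. ∎
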